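# UNIVERSALITY OF THE MINIMAL ELEMENT SET FOR POLYNOMIAL MULTIOBJECTIVE FINITE HORIZON OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sets arise as minimal element sets of multiobjective finite horizon optimal control problems with polynomial data. The dynamics are $\dot{\mathbf x}=\mathbf u$, the control lies in a box, and the running cost is a polynomial with rational coefficients, convex in the control with respect to the ordering cone. For a closed pointed convex cone with nonempty interior, the minimal element set of every compact set that can be tested to $k$ bits in nondeterministic space $O(k)$ and time $O(2^{k/50})$ is realized exactly. Conversely, for a rational initial state, the closure of the objective space can be tested in space $O(k)$ and time $2^{(1+o(1))k}$. For the Pareto order and each number of objectives, a single problem produces, as its initial state varies, the Pareto set of every compact set up to an increasing homeomorphism of the axes. It also follows that the minimal element set of a problem with two objectives and rational data can be uncomputable in the Hausdorff distance, and that computing the optimal value of one fixed scalar problem to a prescribed number of bits is PSPACE-hard.

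**Key words.** multiobjective optimal control, polynomial optimal control, minimal element set, universality, exact penalty, Hausdorff distance, computability

**AMS subject classifications.** 90C29, 49M25, 49L20, 68Q17, 03D78

## 1. Introduction.

When a trajectory must be planned against several competing criteria, the designer needs the whole set of optimal compromises. This is the minimal element set of the objective space, or the Pareto set when the criteria are compared componentwise. Guigue, Ahmadi, Hayes, and Langlois [10] proposed to approximate it by discrete dynamic programming. Other approximations rest on viability theory [9] or on Hamilton–Jacobi equations in an enlarged state space [7, 13], and the related shortest path problems can now be solved approximately in nearly linear time [2].

The theory in [10] is written for Lipschitz data. It gives no rate for the convergence of the minimal element sets in the Hausdorff distance, and no description of the set being approximated. One might expect both once the data are simple enough. Static problems support this expectation: their Pareto sets are semialgebraic when the data are polynomial (see [16] for this class), and there is a structure theory for generic smooth data [6]. Every Euler discretization of a polynomial control problem is such a static polynomial problem.

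We show that this structure can be lost completely in continuous time, already for the single integrator with a polynomial running cost that is convex in the control. Any compact set that can be tested with linear memory, and in less than a certain exponential time, has its minimal element set realized exactly. The middle-thirds Cantor set on a segment and the Sierpiński gasket on a simplex are thus Pareto sets of problems with rational coefficients. If the axes may be rescaled by an increasing homeomorphism, which does not affect the Pareto order, then one problem with $p$ objectives realizes the Pareto sets of all compact subsets of $\mathbf R^p$.

The closest earlier result known to us in control is that of Łojasiewicz and Sussmann [14], whose examples of reachable sets and optimal costs are not subanalytic. Simulations of machines by continuous systems are well known, but they use unbounded time or growth [3, 5], discontinuous dynamics [1], or nonanalytic data [11]. The universal polynomial differential equation of [4] likewise works on an unbounded interval, and it approximates its targets. Here the horizon is fixed, the data are polynomial, there are no state or terminal constraints, and the target is obtained exactly. We borrow the two-phase clock of [5], the stack encoding of [18], and the idea of performing infinitely many steps in finite time [1].

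The main difficulty is exactness. A smooth nonnegative penalty charges at most $O(\epsilon^2)$ for a violation of size $\epsilon$, whereas the violation will usually improve an objective by an amount of order $\epsilon$. We cancel this first-order gain by making the trajectory carry its own Lagrange multiplier. The device is related to exact augmented Lagrangians [8] and to adjoint error correction [17].

Section 2 defines the class of problems and states the two main theorems. Section 3 collects the facts needed about minimal elements, stack machines, and a change of time. In section 4, we attach two polynomial functionals to a machine, a penalty and an output. Section 5 shows that the distance from the output to the target set is at most a constant times the penalty, which proves the realization theorem. Section 6 derives a converse from a first-order discretization in time, and section 7 constructs the universal problem. The consequences for numerical approximation are drawn in section 8. Section 9 discusses the limits of the results.

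## 2. The polynomial multiobjective optimal control problem.

Let $D\subset\mathbf R^p$ be a closed pointed convex cone with nonempty interior, and fix a rational vector $e\in int(D)$. For $D=\mathbf R^p_+$, we take $e=(1,\dots,1)$. As in [10], $\mathcal E(Y,D)$ is the set of $y\in Y$ such that $Y\cap(y-D)=\{y\}$, and $int(D)'=int(D)\cup\{0\}$.

We consider the system

$$\dot{\mathbf x}(t)=\mathbf u(t)\in U=\{-1\}\times[-1,1]^{n-1},\qquad 0\le t\le1,\qquad \mathbf x(0)=\mathbf x_0, \tag{2.1}$$

with measurable controls. The first coordinate only measures time. The running cost has the form

$$\mathbf L(\mathbf x,\mathbf u)=\mathbf A(\mathbf x,\mathbf u)+\|\mathbf P(\mathbf x,\mathbf u)\|^2e, \tag{2.2}$$

where $\mathbf A$ and $\mathbf P$ are polynomial maps with rational coefficients, both affine in $\mathbf u$. For the Pareto order, each component of $\mathbf L$ is therefore a convex quadratic function of the control. We call (2.1)–(2.2) a *polynomial problem*. Its objective space and minimal element set are

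$$Y(\mathbf x_0)=\Big\{\int_0^1\mathbf L(\mathbf x(t),\mathbf u(t))\,dt\Big\},\qquad V(\mathbf x_0)=\mathcal E(cl(Y(\mathbf x_0)),D).$$

Our initial states will range over a bounded set. After $\mathbf L$ is cut off outside a compact set containing all trajectories, the boundedness and Lipschitz assumptions of [10] hold.

The target sets are described through the following notion, in which $d_\infty$ is the distance for the maximum norm.

DEFINITION 2.1. *A tester with exponent $\gamma>0$ is a nondeterministic Turing machine whose input is an integer $k\ge1$, a word of $k$ bits, and a point $y\in[0,1]^p\cap2^{-k}\mathbf Z^p$, and all of whose computations use $O(k)$ cells and $O(2^{\gamma k})$ steps.*

*It certifies a nonempty compact set $K\subset[0,1]^p$, with advice $\alpha\in\{0,1\}^{\mathbf N}$ and tolerance $C_1$, if the following holds whenever the word consists of the first $k$ bits of $\alpha$: some computation accepts if $d_\infty(y,K)\le2^{-k}$, and none accepts if $d_\infty(y,K)>C_12^{-k}$.*

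The phrase "without advice" refers to $\alpha=0$. A tester that runs in polynomial time has every positive exponent.

THEOREM 2.2 (exact realization). *Fix a tester with exponent $1/50$ and a tolerance $C_1$. There are a polynomial problem and a map $\alpha\mapsto\mathbf x_0(\alpha)$ such that, whenever the tester certifies $K$ with advice $\alpha$ and this tolerance, the state $\mathbf x_0=\mathbf x_0(\alpha)$ satisfies*

$$K\subset Y(\mathbf x_0),\qquad cl(Y(\mathbf x_0))\subset K+int(D)'. \tag{2.3}$$

*In particular, $V(\mathbf x_0)=\mathcal E(K,D)$, and every minimal element is attained by a control. If $\alpha$ is a finite word followed by zeros, then $\mathbf x_0(\alpha)$ is rational and can be computed from that word in polynomial time.*

For example, let $K$ be the set of points $(t,1-t)$ with $t$ in the middle-thirds Cantor set. A tester guesses $k$ ternary digits in $\{0,2\}$ and compares the resulting point with $y$. Hence $K$ is the Pareto set of a polynomial problem with a rational initial state. The Sierpiński gasket spanned by the three unit vectors of $\mathbf R^3$ is treated in the same way.

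THEOREM 2.3 (a universal problem). *Let $D=\mathbf R^p_+$. There is one polynomial problem with the following property. For every nonempty compact set $K\subset\mathbf R^p$, there are an initial state $\mathbf x_0$ and an increasing homeomorphism $\varphi$ of $\mathbf R$ such that*

$$V(\mathbf x_0)=\{(\varphi(y_1),\dots,\varphi(y_p)),\ y\in\mathcal E(K,D)\}.$$

Every subset of the hyperplane $\sum y_j=0$ is its own Pareto set. Thus every nonempty compact subset of $\mathbf R^{p-1}$ is homeomorphic to a minimal element set of this one problem.

Theorem 2.2 is proved in sections 3–5, and Theorem 2.3 in section 7. In sections 3–5, the tester is fixed and certifies $K$ with advice $\alpha$. The letter $C$ and the symbol $O(\cdot)$ denote constants that may depend on $p$, the tester, and the tolerance, but not on $\alpha$, $K$, or the control.

## 3. Mathematical preliminaries.

We first record why (2.3) determines the minimal elements. We then convert the tester into a stack machine that checks an infinite digit expansion, and describe the change of time that will fit an infinite run into the interval $[0,1]$.

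### 3.1. Minimal elements.

The following is Lemma 6.5 of [10], for a cone that need not be closed.

LEMMA 3.1. *Let $D_1$ be a pointed convex cone containing the origin. If $K\subset Y\subset K+D_1$, then $\mathcal E(Y,D_1)=\mathcal E(K,D_1)$.*

*Proof.* Every point of $Y$ is preceded by a point of $K$. A minimal element of $Y$ therefore lies in $K$ and is minimal there. Conversely, if $y\in Y$ precedes a minimal element $k$ of $K$, then some $k'\in K$ precedes $y$. Hence $k'=k$, and $y=k$ because the cone is pointed. ∎

### 3.2. Digit expansions and stack machines.

Set

$$\kappa=40,\qquad B=e^{2\pi\kappa},\qquad c_*=\int_0^\pi e^{-\kappa\vartheta}\sin^3\vartheta\,d\vartheta=\frac{6(1+e^{-\kappa\pi})}{(\kappa^2+1)(\kappa^2+9)}<1,$$

and choose an integer $b$ with $2^b>B/c_*$. A *digit* is a vector $\beta=(\beta_{ji})\in\{0,1\}^{pb}$, where $1\le j\le p$ and $0\le i<b$. For $d\in\mathbf R^{pb}$, define $N_0(d)\in\mathbf R^p$ by $N_0(d)_j=\sum_i2^id_{ji}$. A sequence of digits $\beta^1,\beta^2,\dots$ has partial sums

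$$y^l=c_*\sum_{m=1}^lB^{-m}N_0(\beta^m). \tag{3.1}$$

For each $y\in[0,1]^p$, the greedy choice of digits gives $0\le y_j-y^l_j\le B^{-l}$ for all $j$ and all $l\ge1$.

A *stack machine* has finitely many control states, labeled by integers, finitely many stacks of bits, and finitely many instructions. An instruction $\iota$ specifies a source state $q_\iota^-$, a target state $q_\iota^+$, an input letter, and one operation for each stack: keep it, push a given bit, or pop a given bit. A pop is legal only if that bit is on top. A *run* is a sequence of legal instructions with matching states, starting from the initial configuration. It reads one letter at each step.

Following [18], we encode a finite or infinite stack $a_1a_2\cdots$, read from the top, by $w=\sum_i(2a_i+1)4^{-i}\in[0,1]$. Pushing and popping the bit $a$ are the affine maps

$$w\mapsto(w+2a+1)/4,\qquad w\mapsto4w-2a-1.$$

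An illegal pop, including a pop from an empty stack, produces a number at distance at least $1$ from $[0,1]$. We write $A_\iota$ for the affine action of $\iota$ on the vector of stack codes.

Our input letters are the digits and two further symbols, $\circ$ and $\ominus$. An occurrence of a digit in a word is *new* if the last preceding letter other than $\circ$ exists and is $\ominus$.

LEMMA 3.2. *There are an integer $l_0$ and a stack machine, both independent of $\alpha$, with the following properties. Initially, the bits of $\alpha$ are dealt cyclically to $b$ of the stacks, and the remaining stacks have fixed finite contents.*

(i) *Along a finite run with at most $l$ new digits, the number of pushes minus the number of pops of each stack stays in an interval of length $l+C$.*

(ii) *If a finite run has new digits $\beta^1,\dots,\beta^l$ with $l>l_0$, then $d_\infty(y^l,K)\le CB^{-l}$.*

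(iii) *Suppose that the new digits of an infinite word are the greedy digits of a point of $K$, and that the $l$th new digit is immediately followed by at least $e^{2\pi l}$ letters other than $\ominus$. Then the word is read by an infinite run.*

*Proof.* The machine waits for $\ominus$ and then for a digit. In one step, it stores this digit together with one bit popped from each advice stack. If this is the $l$th stored digit and $l<l_0$, it returns to waiting. Otherwise it performs the following test.

*Step 1.* Compute an integer $k$ with $4\le2^{-k}B^l\le16$, and a point $\hat y\in2^{-k}\mathbf Z^p$ with $\|\hat y-y^l\|_\infty\le\frac342^{-k}$.

*Step 2.* Stop if $\hat y\notin[0,1]^p$. Otherwise run the tester on $\hat y$. Enough advice has been stored, since $k\le bl$.

*Step 3.* Stop if the tester rejects. Otherwise clear the work tapes and return to waiting.

During the test the input is ignored, except that no instruction reads $\ominus$. The stored digits are consequently the new ones.

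Step 1 takes space $O(l)$ and polynomial time, using $O(l)$-bit arithmetic and the usual series for $\pi$ and the exponential. The whole test thus takes space $O(l)$ and time $O(B^{l/50})=O(e^{1.6\pi l})$. By enlarging the tape alphabet, we can make each tape use at most $l+C$ cells. A tape is a pair of stacks over that alphabet, and each such stack is a fixed number of binary stacks operated in parallel. Each advice stack is popped once per new digit. This proves (i).

A run that reads the $l$th new digit, with $l>l_0$, has passed the test for $y^{l-1}$. Since $\|y^l-y^{l-1}\|\le CB^{-l}$, (ii) follows.

For the greedy digits of a point of $K$, we have $\hat y\in[0,1]^p$ and $d_\infty(\hat y,K)\le2^{-k}$, so that an accepting computation exists. Choosing $l_0$ such that the test takes fewer than $e^{2\pi l}$ steps for $l\ge l_0$ gives (iii). ∎

### 3.3. A change of time.

We take the first coordinate of $\mathbf x_0$ equal to $1$, so that the first state coordinate is $r=1-t$. Put $\tau=1/r\in[1,\infty)$. A prime denotes differentiation with respect to $\tau$, so that $t'=r^2$.

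Split the other coordinates into two groups. Those of the first group are denoted by $x$, and their controls by $u$. For an integer $M$ to be fixed later, set

$$\xi=Mr^{-2}x,\qquad\text{so that}\qquad \xi'=Mu+2Mr^{-1}x. \tag{3.2}$$

The coordinates of the second group will not appear in the cost. Their controls, mapped affinely onto $[0,1]$, provide arbitrary measurable *slack variables* $v$ with values in $[0,1]$.

LEMMA 3.3. (i) *A locally absolutely continuous curve $\xi$ with the prescribed initial value comes from a control if $\|\xi'-2r\xi\|_\infty\le M$ almost everywhere.*

(ii) *For fixed $M$ and initial states in a bounded set, every control satisfies $\|\xi(\tau)\|+\|\xi'(\tau)\|\le C\tau^2$.*

(iii) *Let $F(r,\xi,\xi',v)$ be a polynomial with rational coefficients, of degree at most $j$ in $(\xi,\xi')$ and affine in $(\xi',v)$. Then $r^{2j}F$ is a polynomial in $(\mathbf x,\mathbf u)$ with rational coefficients, affine in $\mathbf u$.*

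*Proof.* All three statements follow from (3.2) and the boundedness of $x$ and $u$. ∎

## 4. A polynomial formulation of the machine.

We now list the components of $\xi$, together with a vector $R$ of *residuals* that vanishes when the machine is simulated correctly. Section 4.1 defines the residuals and the two functionals. Section 4.2 shows that every point of $K$ is the output of a trajectory with $R=0$.

### 4.1. The residuals.

Each occurrence of a slack variable below is a separate one. Let $\ell$ be an expression that is affine in $\xi$. A *gate* for $\ell$ is a new component $g$ of $\xi$, initially equal to $\ell_+=\max\{\ell,0\}$, with the three residuals

$$g-v_1\ell,\qquad g-2v_2,\qquad g-\ell-2v_3.$$

They can be made to vanish when $g=\ell_+$ and $|\ell|\le2$. For arbitrary values of the variables, the first bounds $g$ from above and the other two bound it from below, so that

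$$|g-\ell_+|\le\|R\|. \tag{4.1}$$

To *impose $F=0$ when $\ell>0$* means to introduce a gate $g$ for $\ell$ and to include $gF$ among the residuals. Let $\Omega$ be the rotation of $\mathbf R^2$ through the angle $\pi/2$.

(a) *The fast clock* is $\chi\in\mathbf R^2$, with $\chi(1)=(1,0)$ and residual $\chi'-\Omega\chi$. Its nominal motion is $\chi^*=(\cos(\tau-1),\sin(\tau-1))$.

(b) *The slow clock* has nominal motion $\zeta^*=(\cos\log\tau,\sin\log\tau)$. Let $\Pi(t)$ be the cubic Taylor polynomial of $\zeta^*$, as a function of $t$, at $t=0$. It has rational coefficients. We introduce a component $\tilde\zeta\in\mathbf R^2$ of $\xi$, initially zero, and put $\zeta=\Pi(t)+t^3\tilde\zeta$. The residual is

$$R_\zeta=t^{-2}(\zeta'-r\Omega\zeta).$$

This is a polynomial in $(r,\tilde\zeta,\tilde\zeta')$, because $r^2\,d\Pi/dt-r\Omega\Pi$ is divisible by $t^3$. We write $s=\zeta_2$ and $s^*=\sin\log\tau$.

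(c) *The digit register* is $d\in\mathbf R^{pb}$, initially zero. When $s+\frac12>0$, we impose $d'=0$ and $d_{ji}(1-d_{ji})=0$ for all $j,i$.

(d) *Two memory banks* $z^0,z^1$ each have the form $z=(\sigma,q,w)$. Here $\sigma$ has one entry for each instruction, $q$ is a scalar, and $w$ has one entry for each stack. Both banks start with $\sigma=0$, the initial control state, and the initial stack codes. This is the only place where $\alpha$ enters.

Associate an interval with each letter: $[-1,-\frac14]$ with $\ominus$, $[-\frac12,\frac12]$ with $\circ$, and $[\frac14,1]$ with every digit. Let $[m_\iota,m_\iota+n_\iota]$ be the interval of the letter read by $\iota$. For an old bank $\bar z=(\bar\sigma,\bar q,\bar w)$ and a new bank $z=(\sigma,q,w)$, let $\Gamma(\bar z,z)$ be the vector with components

$$\begin{gathered}
\sigma_\iota(1-\sigma_\iota),\qquad \sum_\iota\sigma_\iota-1,\qquad \bar q-\sum_\iota\sigma_\iota q^-_\iota,\qquad q-\sum_\iota\sigma_\iota q^+_\iota,\\
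w-\sum_\iota\sigma_\iota A_\iota(\bar w),\qquad w-v,\\
s-\sum_\iota\sigma_\iota(m_\iota+n_\iota v_0),\qquad \sum_{\iota\text{ reads a digit }\beta_\iota}\sigma_\iota(d-\beta_\iota).
\end{gathered} \tag{4.2}$$

For $j=0,1$, we impose

$$(z^j)'=0\ \text{ when }\ (-1)^j\chi_1+\tfrac12>0,\qquad \Gamma(z^{1-j},z^j)=0\ \text{ when }\ (-1)^{j+1}\chi_2-\tfrac{49}{50}>0.$$

Step $i$ of the machine will be checked near the time $\tau_i=1+\pi(i-\frac12)$, with its result in the bank $z^{i\bmod2}$.

(e) *The multipliers.* From now on, $g$ denotes a gate for $s$. For $1\le j\le p$, introduce $\tilde\mu_j\in\mathbf R^2$, initially zero, and put $\mu_j=\tilde\mu_j/t$ and $G_j=(0,\,3N_0(d)_j\,g^2)$. The residual is

$$R_{\mu_j}=t^2\big(\mu_j'-r(\kappa\mu_j+\Omega\mu_j-G_j)\big)=t\tilde\mu_j'-r^2\tilde\mu_j-rt(\kappa+\Omega)\tilde\mu_j+rt^2G_j.$$

The powers of $t$ in (b) and (e) leave the initial value of $\mu_j$ free, although the initial state is fixed.

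Every residual has degree at most $3$ in $(\xi,\xi')$ and is affine in $(\xi',v)$. Let

$$\theta(g,s)=3sg^2-2g^3,\qquad N(d)_j=\sum_i2^i\,\theta(d_{ji},1).$$

At every digit, $N$ agrees with $N_0$ and has zero derivative. The *penalty* $\eta$ and the *output* $Z\in\mathbf R^p$ of a control are

$$\eta=\int_1^\infty\tau^{-14}\|R\|^2d\tau,\qquad Z_j=\int_1^\infty\tau^{-\kappa}\big(r\,N(d)_j\,\theta(g,s)-t\,\tilde\mu_j\cdot R_\zeta\big)d\tau. \tag{4.3}$$

The expression in parentheses has degree at most $6$. Since $d\tau=r^{-2}dt$, Lemma 3.3(iii) shows that

$$\eta=\int_0^1\|\mathbf P_0(\mathbf x,\mathbf u)\|^2dt,\qquad Z=\int_0^1\mathbf A(\mathbf x,\mathbf u)\,dt, \tag{4.4}$$

where $\mathbf P_0=r^6R$ and $\mathbf A$ are polynomial maps with rational coefficients, affine in $\mathbf u$.

The set where $s^*\ge0$ is the union of the windows

$$W_l=[e^{2\pi l},T_l],\qquad T_l=e^{2\pi l+\pi},\qquad l\ge0,$$

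and the substitution $\vartheta=\log\tau$ gives

$$\int_{W_l}\tau^{-\kappa-1}(s^*)^3d\tau=c_*B^{-l}. \tag{4.5}$$

### 4.2. Trajectories with zero penalty.

PROPOSITION 4.1. *The integer $M$ can be chosen, independently of $\alpha$, such that every $y\in K$ is the output of a control with $\eta=0$.*

*Proof.* Let $\beta^1,\beta^2,\dots$ be the greedy digits of $y$, and put $\beta^0=0$. Give both clocks their nominal motions and every gate the value $\ell_+$. Let $d=\beta^l$ on the component of $\{s^*>-\frac12\}$ containing $W_l$, and interpolate affinely between these components.

At step $i$, choose the letter $\ominus$ if $s^*(\tau_i)<-\frac38$, the letter $\circ$ if $|s^*(\tau_i)|\le\frac38$, and the digit $d(\tau_i)$ otherwise. The new digits of this word are $\beta^1,\beta^2,\dots$. The $l$th is read before the time $e^{2\pi l+\pi/2}$, and the next $\ominus$ is read after $T_l$. More than $e^{2\pi l}$ steps lie between them, so Lemma 3.2(iii) provides an infinite run $\iota_1,\iota_2,\dots$.

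While $\tau-1\in[\pi(i-1),\pi(i-1)+1]$, move the bank $z^{i\bmod2}$ affinely to the value formed by the unit vector of $\iota_i$ and the configuration after step $i$. This motion is permitted, since $\cos1>\frac12$. At all other times, keep the banks fixed.

The condition $\Gamma=0$ is imposed only when $|\tau-\tau_i|<0.21$ for some $i$. There both banks are at rest and $|s^*(\tau)-s^*(\tau_i)|<\frac18$. The slack variables can therefore be chosen so that (4.2) vanishes.

Finally, take

$$\mu_j(\tau)=\int_\tau^\infty(\tau/\lambda)^\kappa\exp\big(\Omega\log(\tau/\lambda)\big)\,G_j(\lambda)\,\frac{d\lambda}{\lambda}.$$

This function is bounded and makes $R_{\mu_j}$ vanish, and $\tilde\mu_j=t\mu_j$ is zero at $\tau=1$.

We now have $R=0$. All components of $\xi$ and $\xi'$ are bounded independently of $y$ and $\alpha$. For $\tilde\zeta=(\zeta^*-\Pi)/t^3$, this uses the analyticity of $\zeta^*$ at $t=0$. By Lemma 3.3(i), the curve is admissible for a large fixed $M$. Since $\theta(s_+,s)=s_+^3$, equations (3.1) and (4.5) give $Z=y$. ∎

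This value of $M$ is fixed from now on.

## 5. An exact error bound.

The following estimate is the central step of the proof. It holds for every control and is linear in the penalty.

PROPOSITION 5.1. *Every control satisfies $d_\infty(Z,K)\le C\eta$.*

We postpone the proof to the end of this section. Section 5.1 shows that a trajectory with small penalty follows a run of the machine for a long time. Section 5.2 shows that its output agrees with the digits of that run up to errors of second order.

Fix a control, and put

$$\delta(\tau)=\sqrt\eta\,\tau^8,\qquad\omega(\tau)=\tau^4\delta(\tau).$$

The Cauchy–Schwarz inequality gives $\int_1^\tau\|R\|\le\delta(\tau)$. The flows of both nominal clocks are rotations, so that

$$\|\chi-\chi^*\|\le\delta,\qquad\|\zeta-\zeta^*\|\le t^2\delta. \tag{5.1}$$

If $F=0$ is imposed when $\ell>0$, then $F$ has degree at most $2$, and $\|F\|\le C\tau^4$ by Lemma 3.3(ii). From (4.1), $\ell_+\|F\|\le\|R\|(1+\|F\|)$. Hence

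$$\int_1^\tau\ell_+\|F\|\le C\omega(\tau). \tag{5.2}$$

### 5.1. Recovering a run.

LEMMA 5.2. *There is a constant $\epsilon_0\in(0,1)$ with the following property. If $l>l_0$ and*

$$\sqrt\eta\,T_l^{13}\le\epsilon_0, \tag{5.3}$$

*then there are digits $\beta^0=0,\beta^1,\dots,\beta^l$ such that*

$$\|d(\tau)-\beta^m\|\le C\omega(\tau)\quad\text{for }\tau\in W_m,\ 0\le m\le l, \tag{5.4}$$

*and their partial sum satisfies $d_\infty(y^l,K)\le CB^{-l}$.*

*Proof.* Write $T=T_l$. On $[1,T]$, we have $\delta\le\omega\le\epsilon_0/T$. The constants below do not depend on $\epsilon_0$, which is taken small enough for each of the finitely many requirements that arise.

*Step 1: The digits.* On $W_m$, (5.1) gives $s+\frac12\ge\frac14$. By (5.2), the variation of $d$ on $W_m$ is at most $C\omega(T_m)$. The same bound holds for all the numbers $|d_{ji}(1-d_{ji})|$ at some point of $W_m$. Since $T_m\le e^\pi\tau$ on $W_m$, this proves (5.4). The initial value of $d$ gives $\beta^0=0$.

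*Step 2: The instructions.* Consider the indices $i\ge1$ for which $I_i=[\tau_i-\frac1{10},\tau_i+\frac1{10}]$ lies in $[1,T]$. By (5.1), the expression $\ell$ governing the $i$th check is at least $\frac1{100}$ on $I_i$. The expression that holds $z^{i\bmod2}$ fixed is at least $\frac14$ from the beginning of $I_i$ to the end of $I_{i+1}$, within $[1,T]$. The same is true for $z^0$ from $\tau=1$ to the end of $I_1$.

Put $\hat\tau_0=1$. Choose $\hat\tau_i\in I_i$ at which the norm $\gamma_i$ of the relevant vector $\Gamma$ is at most its mean over $I_i$. Let $\nu_i$ be the variation of $z^{(i-1)\bmod2}$ on $[\hat\tau_{i-1},\hat\tau_i]$. Then (5.2) yields

$$\sum_i(\gamma_i+\nu_i)\le C\omega(T)\le C\epsilon_0/T. \tag{5.5}$$

By the first two expressions in (4.2), the vector $\sigma$ of the new bank at time $\hat\tau_i$ is within $C\gamma_i$ of the unit vector of a unique instruction $\iota_i$. By the next two and (5.5), the source state of $\iota_i$ differs by less than $1$ from the target state of $\iota_{i-1}$, or from the initial state when $i=1$. These integers are therefore equal.

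*Step 3: The input word.* By (4.2) and (5.1), $s^*(\hat\tau_i)$ is within $\frac18$ of the interval associated with the letter of $\iota_i$. Thus a digit is read only when $\hat\tau_i$ lies in some $W_m$. In that case, the last expression in (4.2) and (5.4) show that the digit is $\beta^m$. The letter $\ominus$ is read only between windows.

Conversely, a digit must be read when $s^*(\hat\tau_i)\ge\frac34$, and $\ominus$ must be read when $s^*(\hat\tau_i)\le-\frac34$. For $1\le m\le l$, the set $\{s^*\le-\frac34\}$ between $W_{m-1}$ and $W_m$ and the set $\{s^*\ge\frac34\}$ in $W_m$ are intervals longer than $2\pi$. Each contains some $I_i$. The new digits of the word are therefore exactly $\beta^1,\dots,\beta^l$.

*Step 4: The stacks.* We show by induction that every instruction is legal. Let $w_i$ be the stack vector of $z^{i\bmod2}$ at time $\hat\tau_i$. Define $\hat w_0=w_0$ and $\hat w_i=A_{\iota_i}(\hat w_{i-1})$. By (4.2), each entry of $w_i$ is within $\gamma_i$ of $[0,1]$, and

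$$\|w_i-A_{\iota_i}(w_{i-1})\|\le C(\gamma_i+\nu_i).$$

Assume that $\iota_1,\dots,\iota_{i-1}$ is a run. A push divides an error by $4$, and a pop multiplies it by $4$. By Lemma 3.2(i), any block of consecutive instructions ending at step $i$ multiplies errors by at most $C4^l\le CT$. With (5.5), this gives $\|w_i-\hat w_i\|\le C\epsilon_0$. Every entry of $\hat w_i$ is then at distance less than $1$ from $[0,1]$, which excludes an illegal pop.

We have obtained a run with new digits $\beta^1,\dots,\beta^l$, and Lemma 3.2(ii) completes the proof. ∎

### 5.2. Error estimation for the output.

LEMMA 5.3. *Under the assumptions of Lemma 5.2, $\|Z-y^l\|\le C(\eta+T_l^{-28})$.*

*Proof.* Write $T=T_l$, fix a component $j$, and omit this index. By Lemma 3.3(ii), the integrand of $Z$ in (4.3) is $O(\tau^{11-\kappa})$. Its integral over $[T,\infty)$ is therefore $O(T^{-28})$.

Put $\Delta=\zeta-\zeta^*$. The definitions of the residuals read

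$$\Delta'=r\Omega\Delta+t^2R_\zeta,\qquad\mu'=r(\kappa\mu+\Omega\mu-G)+t^{-2}R_\mu.$$

Since $\Omega$ is antisymmetric,

$$(\tau^{-\kappa}\mu\cdot\Delta)'=\tau^{-\kappa}\big(-rG\cdot\Delta+t^{-2}R_\mu\cdot\Delta+t\,\tilde\mu\cdot R_\zeta\big).$$

The integrand of $Z$ is consequently equal to

$$\tau^{-\kappa-1}\big(N(d)\theta(g,s)-G\cdot\Delta\big)+\tau^{-\kappa}t^{-2}R_\mu\cdot\Delta-(\tau^{-\kappa}\mu\cdot\Delta)'. \tag{5.6}$$

By (5.1), $|\mu\cdot\Delta|\le t\|\tilde\mu\|\delta$, which tends to zero as $\tau\to1$. The last term in (5.6) thus contributes $O(T^{2-\kappa})$ on $[1,T]$. The middle term is at most $\tau^{-\kappa}\|R\|\delta$ in absolute value.

It remains to expand the first term on $[1,T]$, where $|s|\le2$. Let $a=g-s_+$. Then $|a|\le\|R\|$ by (4.1), and also $|a|\le C\tau^2$. The derivative $\partial_g\theta=6g(s-g)$ vanishes at $g=s_+$, so that

$$\theta(g,s)=s_+^3+(3s-6s_+)a^2-2a^3=s_+^3+O(\tau^2\|R\|^2).$$

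Moreover,

$$s_+^3=(s^*_+)^3+3(s^*_+)^2\Delta_2+O(\delta^2),\qquad g^2=(s^*_+)^2+O\big(\tau^2(\|R\|+\delta)\big).$$

Using $N(d)=O(\tau^6)$ and $N_0(d)=O(\tau^2)$, we obtain

$$N(d)\theta(g,s)-G\cdot\Delta=N(d)(s^*_+)^3+3\big(N(d)-N_0(d)\big)(s^*_+)^2\Delta_2+O\big(\tau^8(\|R\|^2+\delta^2)\big).$$

Outside the windows, the two explicit terms on the right vanish. On $W_m$, (5.4) gives

$$N(d)=N_0(\beta^m)+O(\omega^2),\qquad N(d)-N_0(d)=O(\omega).$$

As $\omega=\tau^4\delta$, the sum of those two terms is $N_0(\beta^m)(s^*)^3+O(\tau^8\delta^2)$.

By (4.5), the integral of (5.6) over $[1,T]$ therefore differs from the $j$th component of $y^l$ by at most

$$CT^{2-\kappa}+C\int_1^T\tau^{7-\kappa}\big(\|R\|^2+\eta\tau^{16}\big)d\tau.$$

Since $\kappa=40$, the last integral is at most $C\eta$. ∎

We can now prove the two results that were postponed.

*Proof of Proposition 5.1.* For every $l>l_0$ satisfying (5.3), Lemmas 5.2 and 5.3 give

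$$d_\infty(Z,K)\le C(\eta+T_l^{-28}),$$

because $B^{-l}=e^{\kappa\pi}T_l^{-\kappa}$. If $\eta=0$, let $l\to\infty$. If $\eta>0$ and such an $l$ exists, take the largest one. Then (5.3) fails for $l+1$, and hence $T_l^{-26}\le C\eta$. If no such $l$ exists, then $\eta$ is bounded below by a positive constant, and the estimate follows from the boundedness of $Z$. ∎

*Proof of Theorem 2.2.* Choose a closed ball centered at $e$ and contained in $int(D)$. It generates a closed cone $D_0\subset int(D)'$. In (2.2), take the map $\mathbf A$ of (4.4) and $\mathbf P=\Lambda\mathbf P_0$, where $\Lambda$ is an integer. The cost of a control is then $Z+\Lambda^2\eta e$.

By Proposition 5.1, this cost lies in $K+D_0$ once $\Lambda$ is large enough, independently of $\alpha$. The set $K+D_0$ is closed, and $K\subset Y(\mathbf x_0)$ by Proposition 4.1. This proves (2.3), and Lemma 3.1 gives $V(\mathbf x_0)=\mathcal E(K,D)$.

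All coordinates of $\mathbf x_0(\alpha)$ are fixed rational numbers, except for the codes of the advice stacks divided by $M$. If $\alpha$ is eventually zero, each of these codes is a finite sum plus a geometric series. The last assertion follows. ∎

## 6. A converse from a discretization in time.

The hypothesis of Theorem 2.2 is necessary apart from the value of the exponent. The reason is that a path through the recursion underlying discrete dynamic programming can be guessed one step at a time. The inclusion in the unit cube assumed below can always be arranged by scaling and translating the cost.

PROPOSITION 6.1. *Consider a polynomial problem and a rational initial state with $Y(\mathbf x_0)\subset[0,1]^p$. For every $\gamma>1$, the set $cl(Y(\mathbf x_0))$ is certified without advice by a tester with exponent $\gamma$.*

*Proof.* Let $h=2^{-k}$. Starting from $(\mathbf x_0,0)$, consider the recursion

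$$(\mathbf x_{i+1},\mathbf y_{i+1})=(\mathbf x_i,\mathbf y_i)+h\sum_{j=0}^{n+p}\lambda_{ij}\big(\mathbf u_{ij},\mathbf L(\mathbf x_i,\mathbf u_{ij})\big), \tag{6.1}$$

where $\mathbf u_{ij}\in U$ and the $\lambda_{ij}$ are convex weights.

Given a control, Carathéodory's theorem writes the mean of $(\mathbf u(t),\mathbf L(\mathbf x(ih),\mathbf u(t)))$ over the $i$th step as such a combination. Then $\mathbf x_i=\mathbf x(ih)$, and $\mathbf y_{1/h}$ differs from the cost by $O(h)$. Conversely, any choice in (6.1) is realized in this way by the control that takes the value $\mathbf u_{ij}$ for a time $h\lambda_{ij}$.

Round the controls and weights to multiples of $h$, keeping them admissible. This changes all $\mathbf x_i$ and $\mathbf y_i$ by $O(h)$. The set of rounded end values is therefore within Hausdorff distance $C_2h$ of $Y(\mathbf x_0)$, for an integer $C_2$ depending on the problem and on $\mathbf x_0$.

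The tester guesses the rounded data step by step and retains only $i$, $\mathbf x_i$, and $\mathbf y_i$. These are bounded rational quantities, apart from the counter $i\le 2^k$, and have a common denominator of $O(k)$ bits. It accepts if $\|y-\mathbf y_{1/h}\|_\infty\le(C_2+1)h$. It uses space $O(k)$ and time $2^kk^{O(1)}$. ∎

## 7. A universal problem.

We now prove Theorem 2.3, with $D=\mathbf R^p_+$. An arbitrary compact set may contain far more information at resolution $2^{-k}$ than $k$ bits of advice can carry. We choose the homeomorphism so that this information appears slowly enough.

We use the following form of a theorem of Mycielski [15]. Given finitely many meager sets $F_i\subset[0,1]^{j_i}$, there is a dense subset of $[0,1]$ which is a countable union of Cantor sets, and no $j_i$-tuple of distinct points of which belongs to $F_i$.

*Proof of Theorem 2.3.* After an increasing affine change of scale, we may assume that $K\subset(0,1)^p$. Functions of one variable are applied to vectors componentwise.

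*Step 1: Finite descriptions.* If $y\in K+D$, then $y+\lambda e\in int(K+D)$ for all $\lambda>0$. The boundary of $K+D$ is therefore nowhere dense in $\mathbf R^p$, and also in each subspace obtained by requiring some coordinates to be equal. By Mycielski's theorem, there are Cantor sets $X_1,X_2,\dots$ with dense union $X\subset[0,1]$ such that $X^p$ misses this boundary. We number them so that $X_1$ contains a point larger than every coordinate of every point of $K$.

Give $X_i$ the fair coin-tossing measure through a homeomorphism with $\{0,1\}^{\mathbf N}$. Its distribution function $f_i$ is continuous, and every relatively open and closed subset of $X_i$ has dyadic rational measure.

Put $X^{(m)}=X_1\cup\dots\cup X_m$. The set $(K+D)\cap(X^{(m)})^p$ is both open and closed in the compact set $(X^{(m)})^p$. We can thus cut $X^{(m)}$ at finitely many of its gaps so that each product of $p$ pieces lies either inside or outside $K+D$. Let $Q_m$ be the finite set of the least points of the products that lie inside. For $c\in Q_m$ and $i\le m$, the vector $f_i(c)$ has dyadic rational entries.

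*Step 2: The advice and the homeomorphism.* Let $\alpha$ be a concatenation of self-delimiting blocks, the $m$th of which lists the tuples $(f_1(c),\dots,f_m(c))$, $c\in Q_m$, in binary. Let $n_m$ be the position at which this block ends. Define

$$\varphi=\sum_{i\ge1}2^{-n_i}f_i,\qquad\varphi_m=\sum_{i\le m}2^{-n_i}f_i,\qquad S_m=\varphi_m(Q_m),$$

and put $n_0=0$ and $S_0=\{0\}$. The function $\varphi:[0,1]\to[0,1]$ is continuous, and it is strictly increasing because $X$ is dense. Extend it to a homeomorphism of $\mathbf R$.

If $n_m\le k<n_{m+1}$, then $0\le\varphi-\varphi_m\le2^{-k}$ on $[0,1]$. We claim that

$$S_m+2^{-k}e\subset\varphi(K)+D\subset S_m+D. \tag{7.1}$$

This is clear for $m=0$. For $m\ge1$, each $c\in Q_m$ satisfies $c\ge y$ for some $y\in K$. Hence $\varphi(y)\le\varphi_m(c)+2^{-k}e$, which is the first inclusion.

For the second, let $y\in K$, and raise each coordinate to the least point of $X^{(m)}$ that is not smaller. This leaves $\varphi_m(y)$ unchanged and produces a point of $(K+D)\cap(X^{(m)})^p$. That point lies above some $c\in Q_m$, and so $\varphi_m(c)\le\varphi_m(y)\le\varphi(y)$.

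*Step 3: The tester.* Given $k$ bits of advice, the tester finds the number $m$ of complete blocks. It accepts $y$ if some point of $S_m$ is at most $y+2^{-k}e$ componentwise. It computes these points one at a time, in space $O(k)$ and polynomial time. This tester does not depend on $K$.

By (7.1), it certifies $K'=(\varphi(K)+D)\cap[0,1]^p$ with tolerance $2$. Indeed, if $d_\infty(y,K')\le2^{-k}$, then $y+2^{-k}e\in S_m+D$. If $y$ is accepted, then $y'\le y+2^{1-k}e$ for some $y'\in\varphi(K)$, and the componentwise maximum of $y$ and $y'$ is a point of $K'$ within $2^{1-k}$ of $y$.

The problem that Theorem 2.2 attaches to this tester therefore satisfies

$$V(\mathbf x_0(\alpha))=\mathcal E(K',D)=\mathcal E(\varphi(K),D)=\varphi(\mathcal E(K,D)).\qquad∎$$

## 8. Consequences for approximation.

We return to the approximation of $V(\mathbf x_0)$ in the Hausdorff distance $\mathcal H$. The continuity result in [10, Proposition 3.9], applied to the closure of the objective space, requires

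$$\mathcal E(cl(Y(\mathbf x_0)),D)=\mathcal E(cl(Y(\mathbf x_0)),int(D)'). \tag{8.1}$$

Corollary 8.1 shows that, without (8.1), a certified approximation may not exist. With (8.1), it may be arbitrarily expensive. The functions used in its proof are of a standard type in computable analysis [12].

COROLLARY 8.1. *Let $D=\mathbf R^2_+$, and let $t^*\in(0,1)$ be the limit of a computable increasing sequence of rational numbers. There are a polynomial problem and a rational initial state for which $V(\mathbf x_0)$ is the graph of a strictly decreasing convex function on $[0,t^*]$. If $t^*$ is computable, they can be chosen to satisfy* (8.1).

*Proof.* Take a machine that prints a strictly increasing sequence of dyadic numbers $a_i\in(0,t^*)$ converging to $t^*$. Let $n_i$ be the step at which it finishes printing $a_i$, and let $K$ be the graph over $[0,1]$ of

$$\psi(t)=\sum_i2^{-n_i}(a_i-t)_+.$$

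This function is convex and $1$-Lipschitz. It decreases strictly on $[0,t^*]$ and vanishes on $[t^*,1]$. Running the machine for $k$ steps determines it to within $2^{-k}$. Hence $K$ is certified without advice in linear space and polynomial time, and Theorem 2.2 applies.

If $t^*$ is computable, let the machine print with each $a_i$ a dyadic number $b_i\in(t^*,1)$, where $b_i\to t^*$. Replace $(a_i-t)_+$ by $(a_i-t)_++(t-b_i)_+$. Now $\psi>0$ to the right of $t^*$, so that $\mathcal E(K,D)=\mathcal E(K,int(D)')$. Lemma 3.1, applied to (2.3) with each of the two cones, gives (8.1). ∎

A finite set of rational points within Hausdorff distance $\epsilon$ of this graph determines $t^*$ to within $\epsilon$. If $t^*$ is an uncomputable number of Specker [19], no algorithm produces such sets for all $\epsilon$.

In particular, let $V_h(\mathbf x_0)$ be the discrete minimal element set of [10]. It is semialgebraic, and the supremum of its first coordinate is computable from $h$ by quantifier elimination. For this problem, no computable sequence of rational numbers tending to zero bounds $\mathcal H(V_{1/N}(\mathbf x_0),V(\mathbf x_0))$ for all $N$.

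There are also computable numbers of arbitrarily high time complexity. Thus no computable time bound covers all polynomial problems that satisfy (8.1).

The optimal value of a scalar problem can always be approximated. The next result shows that, unless $\mathrm P=\mathrm{PSPACE}$, this cannot be done in time polynomial in the size of the initial state and the number of required bits.

COROLLARY 8.2. *There is one polynomial problem with $p=1$ and $D=\mathbf R_+$ such that*

(i) *computing its optimal value to within $2^{-k}$, from a rational $\mathbf x_0$ and $k$ in unary, is PSPACE-hard;*

(ii) *it is undecidable whether its optimal value at a rational $\mathbf x_0$ is zero.*

*Proof.* Let the advice be a self-delimiting code of linear length $n_w$ for a word $w$, followed by zeros. The first bit of $w$ selects one of two cases.

In the first case, the rest of $w$ is a quantified Boolean formula. Its truth can be decided in space $O(|w|)$ and time $2^{O(|w|)}$. Choose a fixed integer $C_3$ such that $k_w=C_3|w|$ is at least $n_w$ and this time is $O(2^{k_w/50})$. Put $K=\{0\}$ if the formula is true, and $K=\{2^{-k_w}\}$ otherwise.

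In the second case, the rest of $w$ is an input to a fixed universal machine. If it halts at step $j$, put $k_w=n_w+j$ and $K=\{2^{-k_w}\}$. Otherwise put $k_w=\infty$ and $K=\{0\}$.

In both cases, a tester with exponent $1/50$ can decide whether $k\ge k_w$. If so, it computes $K$ and accepts exactly when $d_\infty(y,K)\le2^{-k}$. If not, it accepts exactly when $y\le2^{1-k}$. It certifies $K$ with tolerance $2$. By Theorem 2.2, the optimal value is the point of $K$, and $\mathbf x_0$ is computable from $w$ in polynomial time. Approximating the value to within $2^{-k_w-2}$ decides the formula, which proves (i). The second case proves (ii). ∎

## 9. Extensions and limitations.

The homeomorphism in Theorem 2.3 cannot be removed when $p\ge2$. For a fixed problem, the map $\mathbf x_0\mapsto V(\mathbf x_0)+D=cl(Y(\mathbf x_0))+D$ is locally Lipschitz for $\mathcal H$, so its image has Hausdorff dimension at most $n$. On the other hand, the sets $K+D$, with $K$ consisting of $m$ separated points of the hyperplane $\sum y_j=0$, contain a bi-Lipschitz copy of an $m$-dimensional cube for every $m$.

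Theorem 2.2 and Proposition 6.1 agree in their memory bound, but they leave a gap between the time exponents $1/50$ and $1$. We have not determined the sharp exponent, so these results fall short of an exact characterization.

The state dimension in our construction is finite but large, and the running cost is convex in the control without being uniformly convex. We make no claim about low dimensions, uniformly convex costs, or generic coefficients. The results show that a structure theorem for minimal element sets, or an effective Hausdorff error estimate for their approximation, needs some such assumption in addition to polynomial data and convexity in the control.
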